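# A Sharp Threshold for Factor Disintegration in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) with a factorized aggregated posterior may still spread one factor of variation over several independent latent variables. Cheng et al. (2020) named this *factor disintegration* and suggested that a tradeoff governs it. We determine this tradeoff for arbitrary measurable encoders and decoders. Suppose there are $d$ factors and $D$ latents with noise level $\sigma$, and the aggregated posterior is within KL-divergence $\varepsilon$ of the Gaussian prior. We prove that the least reconstruction error is of order
$$\sigma^2\Big(1+\frac{\varepsilon}{\sigma\sqrt{\log(1/\varepsilon)}}\Big)^{-2(D-d)/d}.$$
Requiring zero total correlation does not change this order. As a consequence, the variance-regularized objective has a phase transition when $D>d$. If the weight on either the total correlation or the dimension-wise KL is much smaller than $1/(\sigma\sqrt{\log(1/\sigma)})$, every factor disintegrates in every near-optimal model. If both weights are much larger and the variances are shared across inputs, no factor does. In the second phase we identify the limit of the training problem. We deduce that, for nearly isometric mixing of factors with distinct scales, a strong variance penalty makes the mean representation recover the true factors, one per coordinate.

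---

A *disentangled representation* should give each factor of variation its own latent variable. A standard way to encourage this in a VAE is to penalize the total correlation (TC) of the aggregated posterior $q(z)$ (Kim and Mnih, 2018; Chen et al., 2018). Locatello et al. (2019) found that this penalty factorizes the sampled representation but not the mean representation. Cheng et al. (2020) closed that gap empirically with RTC-VAE, which also penalizes the posterior variances.

The representations learned by RTC-VAE looked factorized, but they had a new defect: a single factor, such as a hue, was divided among several independent latents. This observation leaves two questions:

1. What is the tradeoff between regularizing the aggregated posterior and factor disintegration? Is disintegration an accident of training, or does the objective demand it?
2. Can regularizing the aggregated posterior ever force the mean representation to be disentangled?

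We answer both in the small-noise regime. Disintegration relies on maps that fold or jump, so we assume no smoothness or invertibility of the encoder or the decoder.

The contributions are the following:

- We find the least reconstruction error, up to constants, for all small noise levels and all small divergences from the prior. Only the sum of the TC and the dimension-wise KL matters (Theorem 1, Section 2).
- We locate the regularization strength at which near-optimal models stop disintegrating. RTC-VAE is on the disintegrating side for every TC weight (Theorem 2, Section 3).
- Above the threshold, we show that training converges to a variational problem for the smoothest generator of the data (Theorem 3, Section 4.1).
- We analyze that problem for nearly isometric mixing and conclude that the mean representation is disentangled (Theorem 4, Section 4.2).

## 1 Related Works

Chen et al. (2018) split the divergence of $q(z)$ from the prior into the TC and a dimension-wise KL, and singled out the TC as the source of disentanglement. Bonheme and Grzes (2023) traced the observed disparity between mean and sampled representations mainly to passive latents. Encoders with constant variance were studied by Ghosh et al. (2020).

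Independence alone does not identify nonlinear factors (Hyvärinen and Pajunen, 1999; Locatello et al., 2019), so positive results use geometry. Rolinek et al. (2019) and Reizinger et al. (2022) showed that diagonal posteriors favor decoders with orthogonal Jacobian columns; see also Simon et al. (2026). The analysis of Reizinger et al. assumes a smooth bijective decoder. Horan et al. (2021) proved identifiability within the class of local isometries, and Buchholz and Schölkopf (2024) extended it to near-isometries by selecting among diffeomorphisms. Such model classes exclude disintegration by assumption. Klindt et al. (2026) obtain linear identifiability of Gaussian latents from paired views, and one of their proofs uses a Dirichlet energy.

Braithwaite et al. (2020) viewed an autoencoder with fixed latent noise as a channel code, and argued that prescribing its latent distribution increases distortion. Spreading one number over several channels goes back to Shannon (1949). Our upper bound builds on the digit-based codes of Taherzadeh and Khandani (2008) and Kleiner and Rimoldi (2010). That literature constrains only the signal power, which corresponds to constant $\varepsilon$ here. Our subject is $\varepsilon\to0$.

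That small noise acts as a gradient penalty on a smooth network is classical (Bishop, 1995). Our compactness argument is in the spirit of Gobbino (1998) and Bourgain et al. (2001), but here the encoder chooses the underlying measure, which may be singular. The rearrangement inequality we use is due to Ehrhard (1984), with equality cases by Carlen and Kerce (2001). Salmona et al. (2022) applied Gaussian isoperimetry to Lipschitz generators.

## 2 The Tradeoff between Matching the Prior and Factor Disintegration

The data $x\in\mathbb R^N$ have a compactly supported law $\nu$ without atoms. A *model* consists of a measurable mean $\mu(x)\in\mathbb R^D$, standard deviations $\sigma_1,\dots,\sigma_D>0$, and a measurable decoder $g$. The sampled representation and the reconstruction error are
$$z_j=\mu_j+\sigma_j\xi_j,\qquad R=\mathbb E|x-g(z)|^2,$$
where $\xi$ is an independent standard Gaussian vector. The decoder takes values in a fixed closed ball containing the data; clipping to this ball never increases $R$. Unless stated otherwise, the variances are *shared*, meaning that they do not depend on $x$.

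We write $\gamma$ for the prior $\mathcal N(0,I_D)$ and its density, $\gamma_1$ for $\mathcal N(0,1)$, and $\Phi$ for the distribution function of $\gamma_1$. The law of $z$ is $q$, with marginals $q_j$.

**Definition 1.** The total correlation and the dimension-wise KL are
$$\mathrm{TC}(z)=\mathrm{KL}\Big(q\,\Big\|\prod_jq_j\Big),\qquad \mathrm{DW}(z)=\sum_j\mathrm{KL}(q_j\|\gamma_1).$$
Their sum is $\mathrm{KL}(q\|\gamma)$.

**Assumption 1.** We have $x=f(s)$ with independent factors $s_1,\dots,s_d$. Each $s_i$ has distribution function $F_i$ and a continuous, strictly positive density on a compact interval $S_i$. The map $f:\mathbb R^d\to\mathbb R^N$ is $C^1$ and is bi-Lipschitz on $S=\prod_iS_i$.

Let $R^*(\sigma,\varepsilon)$ be the infimum of $R$ over all models with $\sigma_1=\dots=\sigma_D=\sigma$ and $\mathrm{KL}(q\|\gamma)\le\varepsilon$. Put
$$n=n(\sigma,\varepsilon)=1+\frac{\varepsilon}{\sigma\sqrt{\log(1/\varepsilon)}},\qquad n(\sigma,0)=1.$$

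**Theorem 1.** *Let Assumption 1 hold and let $D\ge d$. There are constants $c,C,\varepsilon_0>0$, depending only on $D$ and the data model, such that for all $0<\sigma\le1/2$ and $0\le\varepsilon\le\varepsilon_0$,*
$$c\,\sigma^2n^{-2(D-d)/d}\ \le\ R^*(\sigma,\varepsilon)\ \le\ C\,\sigma^2n^{-2(D-d)/d}.$$
*The upper bound still holds under either one of the following additional requirements:*

*(i) $\mathrm{TC}(\mu)=\mathrm{TC}(z)=0$;*

*(ii) $\mathrm{DW}(z)=0$.*

The proof is in Appendix B. The idea is that an encoder gains precision by cutting the latent space into cells and storing digits of $s$ in the cell index. Neighboring cells must be separated by nearly empty walls of width about $\sigma\sqrt{\log(1/\varepsilon)}$. A wall costs its Gaussian mass in KL-divergence, so the budget buys about $n$ cells per axis.

The lower bound shows that no measurable encoder does better. Its obstacle is the disparity between mean and sample: the budget constrains only $z$, and the law of $\mu$ may still be discrete. Lemma 2 isolates what does pass from $z$ to $\mu$, namely that the law of $\mu$ has few wide gaps.

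For example, let $\varepsilon=\sigma^a$ with $0<a\le1$. Then $R^*=\sigma^{2D_{\rm eff}/d+o(1)}$, where
$$D_{\rm eff}=d+(1-a)(D-d).$$
So the number of latents effectively in use moves continuously from $d$ to $D$ as the match to the prior is relaxed. By (i), exact factorization of both representations does not slow this down.

## 3 How Strong the Regularizer Must Be

Consider the negative evidence lower bound with Gaussian decoder variance $\tau^2$, together with three penalties:
$$\frac{R}{2\tau^2}+\mathbb E\,\mathrm{KL}\big(q(z|x)\|\gamma\big)+\eta\sum_j\mathbb E\sigma_j^2+\beta\,\mathrm{TC}(z)+\lambda\,\mathrm{DW}(z).$$
The variances are now learned. RTC-VAE is the case $\lambda=0$ with input-dependent variances.

Define $\sigma$ by $\eta=1/(2\sigma^2)$, and set $\alpha=\sigma^2/\tau^2$ and $v_j=\sigma_j^2/\sigma^2$. Up to an additive constant, the loss is
$$\mathcal L=\frac{\alpha R}{2\sigma^2}+\frac12\sum_j\mathbb E(v_j-1-\log v_j)+\frac{\mathbb E|z|^2-D}{2}+\beta\,\mathrm{TC}(z)+\lambda\,\mathrm{DW}(z).\tag{1}$$
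We fix $\alpha>0$ and let $\sigma\to0$. The weights $\beta,\lambda\ge0$ may depend on $\sigma$ arbitrarily. A family of models is *near-optimal* if $\mathcal L-\inf\mathcal L\to0$, where the infimum is over all models with the same type of variances.

**Definition 2.** The factor $s_i$ *disintegrates* along a family of models if
$$\mathbb E\operatorname{Var}(s_i\mid z)=o(\sigma^2)\quad\text{while}\quad I(x;z_j)\le\log(1/\sigma)+O(1)\ \text{ for every }j.$$

Shannon's lower bound states that $\mathbb E\operatorname{Var}(s_i\mid z_j)\ge e^{2h(s_i)-2I(s_i;z_j)}/(2\pi e)$, where $h$ is differential entropy. So the second condition forces $\mathbb E\operatorname{Var}(s_i\mid z_j)\ge c\sigma^2$. A disintegrated factor is thus stored more precisely than any one latent could store it.

**Theorem 2.** *Let Assumption 1 hold, let $D>d$, and put*
$$\Lambda=\min(\beta,\lambda)\,\sigma\sqrt{\log(1/\sigma)}.$$
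*The following hold for every near-optimal family.*

*(a) If the variances are shared and $\Lambda\to\infty$, no factor disintegrates: $\liminf\sigma^{-2}\,\mathbb E\operatorname{Var}(s_i\mid z)>0$ for all $i$.*

*(b) If the variances are shared and $\Lambda\to0$, every factor disintegrates.*

*(c) If the variances may depend on the input, every factor disintegrates, whatever $\beta$ and $\lambda$ are.*

*In (b) and (c), moreover, $\beta\,\mathrm{TC}(z)\to0$.*

The proof is in Appendix E. In this regime, the RTC-VAE objective itself demands disintegration, and raising the TC weight cannot help. Two changes are needed together. The marginals must be matched to the prior strongly enough, because axis-parallel walls cost no TC. The variances must also be shared, because otherwise the encoder can hide a wall by filling it with posteriors of much smaller variance.

## 4 Above the Threshold: Is the Representation Disentangled?

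### 4.1 The Limiting Problem

Let $H^1(\gamma)$ be the space of maps that lie in $L^2(\gamma)$ together with their weak first derivatives. Let $\mathcal G$ be the set of $G\in H^1(\gamma)$ that push $\gamma$ forward to $\nu$. Define
$$m_j(G)=\int|\partial_jG|^2d\gamma,\qquad \mathcal E_\alpha(G)=\frac12\sum_{j=1}^D\log\big(1+\alpha\,m_j(G)\big).$$
The next result does not need Assumption 1.

**Theorem 3.** *Suppose $\mathcal G\neq\emptyset$, the variances are shared, and $\Lambda\to\infty$. Then $\inf\mathcal L\to\min_{\mathcal G}\mathcal E_\alpha$. Every near-optimal sequence has a subsequence along which, for some minimizer $G$,*
$$\mathbb E|x-G(z)|^2\to0,\qquad \mathbb E|z|^2\to D,\qquad v_j\to\bar v_j=\frac1{1+\alpha m_j(G)}.$$
*Along this subsequence, for all bounded uniformly continuous $\Psi_j:\mathbb R^D\to\mathbb R^N$,*
$$\frac1{\sigma^2}\,\mathbb E\Big|g(z)-x-\sum_j\Psi_j(\mu)(z_j-\mu_j)\Big|^2\to\sum_j\bar v_j\int|\partial_jG-\Psi_j|^2d\gamma.\tag{2}$$

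The proof is in Appendices C and D. The Sobolev regularity of the limit is a consequence of the objective, and it is what excludes cutting the data into pieces and rearranging them.

### 4.2 Recovery of the Factors

Let $H_i=F_i^{-1}\circ\Phi$, so that $H_i^{-1}(s_i)$ is the $i$-th factor rescaled monotonically to be standard Gaussian. Define the *scale* of this factor as $e_i=\int(H_i')^2d\gamma_1$. For a uniform factor on an interval of length $l$, the scale is $l^2/(2\pi\sqrt3)$. We write $J_f$ for the Jacobian of $f$.

**Theorem 4.** *Fix $D\ge d$ and the law of $s$, with $e_1,\dots,e_d$ distinct. For every $\delta>0$ there is $\alpha_0>0$ with the following property.*

*Let $0<\alpha\le\alpha_0$, and let Assumption 1 hold with $\|J_f^\top J_f-I\|_{\rm op}\le\alpha^2$ on $S$. Let the variances be shared and let $\Lambda\to\infty$. Then in every near-optimal family, for all small $\sigma$, there are distinct indices $\pi(1),\dots,\pi(d)$ and signs $\varsigma_i$ such that*
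$$\sum_{i=1}^d\mathbb E\big(\mu_{\pi(i)}-\varsigma_iH_i^{-1}(s_i)\big)^2\le\delta\tag{3}$$
*and*
$$\mathbb E\big|g(z)-\mathbb E[g(z)\mid x,\mu,z_{\pi(1)},\dots,z_{\pi(d)}]\big|^2\le\delta\sigma^2.\tag{4}$$

The proof is in Appendix F. Inequality (3) says that the *mean* representation is disentangled, although TC and DW are computed from the sampled one. Inequality (4) says that the decoder nearly ignores the noise in the spare latents, even at the scale $\sigma$.

Small $\alpha$ means a strong variance penalty. The assumption on $f$, together with the Euclidean reconstruction loss, supplies the inductive bias that Locatello et al. (2019) showed to be necessary.

## 5 Conclusion

Factor disintegration is controlled by the full divergence of the aggregated posterior from the prior, and it begins when that divergence passes $\sigma\sqrt{\log(1/\sigma)}$. Penalizing the total correlation alone cannot prevent it. With shared variances and strong weights on both parts of the divergence, it disappears, and under the hypotheses of Theorem 4 the factors are recovered.

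These results concern population objectives near their global optimum, with $D$ fixed and continuous factors. They do not address training dynamics. When $D>d$, the spare latents must also be Gaussian, so a deterministic encoder fills them with rapidly oscillating functions of $x$. We have not determined the limit of (1) when $\Lambda$ tends to a finite positive value. We expect a Mumford–Shah functional there.

---

# Appendix

Unnumbered constants $c,C>0$ may change from line to line and never depend on $\sigma$ or $\varepsilon$. For a set, $|\cdot|$ denotes Lebesgue measure. We write $\ell=\sqrt{\log(1/\sigma)}$.

We use two standard facts about $H^1(\gamma)$ (Bogachev, 1998). It embeds compactly in $L^2(\gamma)$. Also, $m_j(G)=\sum_kk_j|\hat G_k|^2$, where $\hat G_k$ are the coefficients of $G$ in the orthonormal Hermite basis.

## A Three Lemmas

**Lemma 1 (random encoders).** *Suppose $Y=(\mu,\sigma_1,\dots,\sigma_D)$ is generated from $x$ with auxiliary randomness. Then there are measurable functions $Y'(x)$, with the same law as $Y$, whose reconstruction errors are arbitrarily close to that of $Y$.*

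*Proof.* Partition the support of $\nu$ into finitely many Borel cells of diameter at most $\delta$. On each cell of positive mass, $\nu$ has no atoms. So some measurable map $Y'$ sends the normalized restriction of $\nu$ to the conditional law of $Y$ given that cell. The pairs (cell, $Y$) and (cell, $Y'$) then have the same law. Comparing $x$ with a fixed point of its cell shows that $\sqrt R$ changes by at most $2\delta$. $\Box$

Apart from $R$, every term of (1) and every constraint in Theorem 1 depends only on the law of $Y$. We may therefore use random encoders in constructions. All our lower bounds also hold for them.

For the next two lemmas, let $\sigma\le1/2$ and $V=\operatorname{diag}(v_j)$, with $1/b\le v_j\le b$. Let $\varphi_t$ be the density of $\mathcal N(0,t\sigma^2V)$, and let $P$ be the law of $\mu$. Fix $\kappa\in(0,1)$ and split the noise as $\xi=\sqrt\kappa\,\xi'+\sqrt{1-\kappa}\,\xi''$, with $\xi',\xi''$ independent standard Gaussian vectors. Then
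$$y=\mu+\sigma\sqrt\kappa\,V^{1/2}\xi'$$
lies between the mean and the sample, and has density $r=P*\varphi_\kappa$.

**Lemma 2 (few wide gaps).** *Let $Q$ be a cube. There are $C_1,C_2\ge1$, depending only on $D,b,\kappa,Q$, and a Borel set $B\subset Q$, such that:*

1. *$|B|\le C_1\mathrm{KL}(q\|\gamma)$, and $r\ge1/C_2$ on $Q\setminus B$;*
2. *if a segment $I\subset Q$ has length greater than $w$ and $I\cap B$ has length at most $w$, then*
$$\int_{I\cap B}\frac1r\le C_2\,w\,e^{C_2w^2/\sigma^2}.$$

*Proof.* Put $\tilde q=q*\varphi_1=P*\varphi_2$ and $\tilde\gamma=\gamma*\varphi_1$. On $Q$, both $\gamma$ and $\tilde\gamma$ lie between two positive constants. Let
$$B=Q\cap\big(\{q<\gamma/2\}\cup\{\tilde q>2\tilde\gamma\}\big).$$
The KL-divergence dominates the squared Hellinger distance and decreases under convolution. So both $\int(\sqrt q-\sqrt\gamma)^2$ and $\int(\sqrt{\tilde q}-\sqrt{\tilde\gamma})^2$ are at most $\mathrm{KL}(q\|\gamma)$. At each point of $B$, one of these two integrands is at least $c$. This bounds $|B|$.

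Now take $a\in Q\setminus B$. Since $\varphi_1(p)\le2^{D/2}e^{-|p|^2/(4b\sigma^2)}\varphi_2(p)$, for every $T>0$ we have
$$c\le q(a)\le C\sigma^{-D}\Pr(|\mu-a|\le T\sigma)+2^{D/2}e^{-T^2/(4b)}\,\tilde q(a).$$
Here $\tilde q(a)\le C$. A large constant $T$ therefore gives $\Pr(|\mu-a|\le T\sigma)\ge c\sigma^D$. Keeping only this part of $P$, we obtain
$$r(p)\ge C_2^{-1}e^{-C_2|p-a|^2/\sigma^2}\qquad\text{for all }p\in\mathbb R^D.$$
Taking $p=a$ completes claim 1. In claim 2, every point of $I$ is at distance at most $w$ from $I\setminus B$. Hence $1/r\le C_2e^{C_2w^2/\sigma^2}$ on $I$. $\Box$

**Lemma 3 (error controls a gradient).** *The smooth bounded map $u=g*\varphi_{1-\kappa}$ satisfies*
$$\mathbb E\big[(g(z)-x)\,\xi_j''\mid x,\mu,y\big]=\sigma\sqrt{(1-\kappa)v_j}\;\partial_ju(y),\tag{5}$$
$$R\ge\mathbb E|x-u(y)|^2+(1-\kappa)\sigma^2\sum_jv_j\int|\partial_ju|^2\,r.\tag{6}$$

*Proof.* We have $z=y+\sigma\sqrt{1-\kappa}\,V^{1/2}\xi''$, with $\xi''$ independent of $(x,\mu,y)$. Differentiating the Gaussian kernel gives (5). Conditionally on $(x,\mu,y)$, the variables $1,\xi_1'',\dots,\xi_D''$ are orthonormal, and $g(z)-x$ has mean $u(y)-x$. Bessel's inequality gives (6). $\Box$

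## B Proof of Theorem 1

The vector $U=(F_i(s_i))_i$ is uniform on $[0,1]^d$, and $x$ is a bi-Lipschitz function of $U$. In particular, a ball of radius $t$ has $\nu$-mass at most $Ct^d$. We take $\varepsilon_0\le1/e$ and write $L=\log(1/\varepsilon)\ge1$ when $\varepsilon>0$.

### B.1 Lower Bound

Apply Lemmas 2 and 3 with $V=I$, $\kappa=1/2$ and $Q=[0,1]^D$. Let $A=8D$ and require $\varepsilon_0<1/(AC_1)$. Divide $Q$ into $k^D$ small cubes of side $h=1/k$, where
$$k=\big\lceil AC_1\sqrt{C_2}\,n\big\rceil.$$

Let $Y$ be uniform on $Q$, and resample it uniformly within its small cube to get $Y'$. Move from $Y$ to $Y'$ by changing one coordinate at a time. The $j$-th move lies in an axis-parallel segment $I_j$ of length $h$ that crosses the small cube. Each intermediate point is uniform on $Q$, so $\mathbb E\int_{I_j}F=h\int_QF$ for every $F\ge0$.

By Markov's inequality and (6), with probability at least $1-2D/A=3/4$ we have, for all $j$,
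$$\operatorname{length}(I_j\cap B)\le w:=AC_1h\varepsilon,\qquad\int_{I_j}|\partial_ju|^2r\le\frac{2AhR}{\sigma^2}.$$
Note that $w<h$. If $\varepsilon>0$, the choice of $k$ gives $C_2w^2/\sigma^2\le L$. Lemma 2 then yields
$$\int_{I_j}\frac1r\le C_2h+\frac{C_2w}{\varepsilon}\le Ch.$$
If $\varepsilon=0$, the second term is absent. Applying Cauchy–Schwarz on each segment, we get
$$\Pr\big(|u(Y)-u(Y')|\le t\big)\ge\frac34,\qquad t=\frac{Ch\sqrt R}{\sigma}.$$

By Fubini's theorem, we can fix one value of $Y'$ in each small cube without decreasing this probability. So there are $k^D$ balls of radius $t$ whose union contains $u(E)$, for some $E\subset Q$ with $|E|\ge3/4$. Since $|B|\le1/4$, Lemma 2 gives $\Pr(y\in E)\ge1/(2C_2)$. By (6),
$$\Pr\big(|x-u(y)|>2\sqrt{C_2R}\big)\le\frac1{4C_2}.$$
Hence $k^D$ balls of radius $t+2\sqrt{C_2R}$ carry $\nu$-mass at least $1/(4C_2)$.

Since $n\le2/\sigma$, we have $h\ge c\sigma$, so this radius is at most $Ch\sqrt R/\sigma$. Therefore $h^{-D}(h\sqrt R/\sigma)^d\ge c$, that is, $R\ge c\sigma^2h^{2(D-d)/d}$. Finally, $h\ge c/n$. $\Box$

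### B.2 Upper Bound

It suffices to reconstruct $U$. Put $\rho=\sqrt{1-\sigma^2}$. We transmit a number $t\in(0,1)$ through latent $j$ by setting $\mu_j=\rho\,\Phi^{-1}(t)$. Then
$$|\Phi(z_j/\rho)-t|\le\sigma|\xi_j|,\tag{7}$$
and $z_j\sim\gamma_1$ whenever $t$ is uniform.

The *basic code* transmits $U_1,\dots,U_d$ and $D-d$ fresh uniform variables. It has independent means, $q=\gamma$, and $R\le C\sigma^2$. This proves the upper bound when $D=d$ or $n$ is bounded by a constant. From now on let $D>d$ and $\varepsilon>0$.

**Digits.** Let $M\ge1$ and $m=2^{dM}$. Expand each coordinate in base $2^D$:
$$U_i=\sum_{l=1}^Ma_{il}2^{-Dl}+2^{-DM}W_i,\qquad W_i\in[0,1).$$
Fix a bijection $\{0,\dots,2^D-1\}^d\to\{0,\dots,2^d-1\}^D$. For each $l$, apply it to $(a_{il})_{i\le d}$ to get $(b_{jl})_{j\le D}$. Put
$$K_j=\sum_{l=1}^Mb_{jl}2^{d(M-l)}\in\{0,\dots,m-1\}.$$
For $j>d$, let $W_j$ be a fresh uniform variable. All the $K_j$ and $W_j$ are independent and uniform.

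**Walls.** On the circle $\mathbb T=\mathbb R/\mathbb Z$, place $m$ closed arcs of equal length, numbered $0,\dots,m-1$ in cyclic order and separated by gaps. The *level* of the gap before arc $p$ is the largest $k\le M$ such that $2^{dk}$ divides $p$. A gap of level $k$ has length
$$w_k=A'\sigma\sqrt{L+k},$$
where $A'$ depends only on $D$ and is chosen below. There are at most $m2^{-k}$ gaps of level $k$. So the total gap length satisfies $\omega\le4A'm\sigma\sqrt L$.

Choose the largest $M$ with $4A'm\sigma\sqrt L\le\varepsilon/(2D)$. If there is no such $M\ge1$, then $n$ is bounded and the basic code suffices. Otherwise $\omega<1/4$, and both $m$ and $n$ are comparable to $\varepsilon/(\sigma\sqrt L)$.

Let $t_j$ be the point at relative position $W_j$ in arc $K_j$. The $t_j$ are independent, with density $1/(1-\omega)$ on the arcs. The KL-divergence of $t=(t_j)$ from the uniform law on $\mathbb T^D$ is therefore
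$$-D\log(1-\omega)\le2D\omega\le\varepsilon.\tag{8}$$

**Code (i).** Transmit $t_j$ through latent $j$. Then $\mathrm{TC}(\mu)=\mathrm{TC}(z)=0$. By (8) and data processing, $\mathrm{KL}(q\|\gamma)\le\varepsilon$. For later use, note that $\mathbb Ez_j^2\le1/(1-\omega)\le1+\varepsilon$.

**Code (ii).** The matrix $\Theta=(\min(i,j))_{i,j\le D}$ has positive integer entries and determinant one. It acts on $\mathbb T^D$ as a measure-preserving bijection. So $t'=\Theta t$ has $\mathrm{TC}(t')\le\varepsilon$ by (8).

Each $t_j'$ is a sum of $D\ge2$ independent variables on $\mathbb T$, each with density at most $1/(1-\omega)$. Such a density has the form $(1-\omega p)/(1-\omega)$ for a probability density $p$. The convolution of two of them is thus at least $1-2\omega\ge1/2$. Hence the distribution function $\Gamma_j$ of $t_j'\in[0,1)$ has a 2-Lipschitz inverse.

Transmit the uniform variable $\Gamma_j(t_j')$ through latent $j$. Then $\mathrm{DW}(z)=0$ and $\mathrm{TC}(z)\le\mathrm{TC}(t')\le\varepsilon$.

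**Decoding.** In both codes, (7) gives an estimate of each $t_j$ within circle distance $C_0\sigma|\xi|$, where $C_0$ depends only on $D$. For code (ii), apply the maps $\Gamma_j^{-1}$ and then $\Theta^{-1}$. Move each estimate to a nearest point on the arcs. Its error is then at most $Z=2C_0\sigma|\xi|$. Read off the arc numbers and relative positions, and invert the digit map to get $\hat U\in[0,1]^d$.

If $Z<w_0$, all arc numbers are correct, and $|\hat U-U|\le C2^{-DM}mZ$.

Otherwise, let $k\le M-1$ be the largest index with $Z\ge w_k$. If $k<M-1$, no gap of level at least $k+1$ is crossed. The first $M-k-1$ digits of every $K_j$, and hence of every $U_i$, are then correct. So $|\hat U_i-U_i|\le2^{-D(M-k-1)}$, and this bound is trivial for $k=M-1$. Since $2^{-DM}=m^{-D/d}$, we obtain
$$\mathbb E|\hat U-U|^2\le Cm^{-2D/d}\Big(m^2\sigma^2+\sum_{k=0}^{M-1}4^{Dk}\Pr(Z\ge w_k)\Big).$$

Take $A'=8C_0\sqrt D$. Because $\mathbb Ee^{|\xi|^2/4}=2^{D/2}$, we have $\Pr(Z\ge w_k)\le2^{D/2}e^{-4D(L+k)}$. The sum is therefore at most $C\varepsilon^4\le C\varepsilon^2/L\le Cm^2\sigma^2$. Thus $R\le C\sigma^2m^{-2(D-d)/d}$, and $m\ge cn$. $\Box$

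## C Compactness of Measurable Decoders

**Proposition 1.** *Let $\sigma\to0$ along a sequence of models with shared variances. Suppose that*
$$v_j\to\bar v_j\in(0,\infty),\qquad R=O(\sigma^2),\qquad\mathrm{KL}(q\|\gamma)=o(\sigma\ell).$$
*Then, along a subsequence, there is $G\in\mathcal G$ with $\mathbb E|x-G(z)|^2\to0$. For bounded uniformly continuous $\Psi_j$, the left side of (2) equals*
$$\frac R{\sigma^2}-\sum_j\bar v_jm_j(G)+\sum_j\bar v_j\int|\partial_jG-\Psi_j|^2d\gamma+o(1).\tag{9}$$
*In particular, $\liminf R/\sigma^2\ge\sum_j\bar v_jm_j(G)$.*

*Proof.* Fix $\kappa$, and let $y,r,u$ be as in Appendix A.

**Step 1: $r\to\gamma$ in $L^1$.** Let $P_0=\mathcal N(0,I-\sigma^2V)$, so that $(P-P_0)*\varphi_1=q-\gamma$. Wiener's theorem states that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R^D)$ (Rudin, 1991, Chapter 9).

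Apply it to the standard Gaussian density, and then rescale by $\sigma V^{1/2}$. For every $\delta>0$, this gives finitely many points $p_l$ and coefficients $c_l$ with
$$\Big\|\varphi_\kappa-\sum_lc_l\,\varphi_1(\cdot-p_l)\Big\|_1\le\delta,$$
where the $c_l$ do not depend on $\sigma$ or $V$. Hence
$$\|(P-P_0)*\varphi_\kappa\|_1\le\sum_l|c_l|\,\|q-\gamma\|_1+2\delta.$$
Pinsker's inequality gives $\|q-\gamma\|_1\to0$. Also $P_0*\varphi_\kappa\to\gamma$ in $L^1$. This proves the claim, and it follows that $\sqrt r\to\sqrt\gamma$ in $L^2$.

**Step 2: most lines meet no wide gap.** Fix an open axis-parallel cube $Q$, and take $B$ from Lemma 2. Choose $\theta>0$ with $\theta\to0$ and $\mathrm{KL}(q\|\gamma)\le\theta^2\sigma\ell$.

Consider the maximal segments in $Q$ parallel to the $j$-th axis. Let $E_j$ be the union of those that meet $B$ in length at most $w=\theta\sigma\ell$. Markov's inequality gives $|Q\setminus E_j|\le C\theta$. By Lemma 2,
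$$\int_{E_j\cap B}\frac1r\le Cw\,e^{C_2\theta^2\ell^2}=C\theta\ell\,\sigma^{1-C_2\theta^2}\to0.\tag{10}$$
By (6), $\int|\partial_ju|^2r\le C$. Write
$$\mathbf 1_{E_j}\partial_ju=a_j+b_j,\qquad a_j=\mathbf 1_{E_j\setminus B}\,\partial_ju,\qquad b_j=\mathbf 1_{E_j\cap B}\,\partial_ju.$$
Then $a_j$ is bounded in $L^2(Q)$, because $r\ge1/C_2$ on $Q\setminus B$. Also $b_j\to0$ in $L^1(Q)$, by (10) and Cauchy–Schwarz.

**Step 3: the limit and its gradient.** Let $Q'$ be compactly contained in $Q$, and let $\mathbf e_j$ be the $j$-th unit vector. Integrate $\partial_ju$ along the segments of $E_j$, and use the uniform bound on $u$ elsewhere. For small $t$, this gives
$$\int_{Q'}|u(\cdot+t\mathbf e_j)-u|\le C|t|+C\theta.$$
Since $\theta\to0$ and each $u$ is continuous, translations are equicontinuous in $L^1(Q')$ along the sequence. The Kolmogorov–Riesz theorem and a diagonal argument over cubes give a subsequence with $u\to G$ in $L^1_{\rm loc}$, where $G$ is bounded.

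On $Q$, the indicator of $E_j$ does not depend on the $j$-th coordinate. So for $\zeta\in C_c^\infty(Q)$,
$$\int\zeta\,(a_j+b_j)=-\int\mathbf 1_{E_j}u\,\partial_j\zeta\ \to\ -\int G\,\partial_j\zeta.$$
Thus $\partial_jG\in L^2(Q)$, and $a_j\to\partial_jG$ weakly in $L^2(Q)$.

The functions $\sqrt r\,\partial_ju$ are bounded in $L^2(\mathbb R^D)$. On $Q$, they equal $\sqrt r\,a_j$ outside a set of vanishing measure. By Step 1, they converge to $\sqrt\gamma\,\partial_jG$ in the sense of distributions, and hence weakly in $L^2(\mathbb R^D)$. Therefore $G\in H^1(\gamma)$. Using Step 1 again, for every bounded measurable $\Psi$,
$$\int\langle\partial_ju,\Psi\rangle\,r\to\int\langle\partial_jG,\Psi\rangle\,d\gamma.\tag{11}$$

**Step 4: $G$ generates the data.** Write
$$x-G(z)=[x-u(y)]+[u(y)-G(y)]+[G(y)-G(z)].$$
The first term tends to zero in $L^1$ by (6), and the second by Steps 1 and 3. For the third, the laws of $y$ and $z$ tend to $\gamma$ in total variation, and $y-z\to0$ in probability. Approximating $G$ in $L^1(\gamma)$ by a bounded uniformly continuous map shows that this term also tends to zero in $L^1$.

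All terms are uniformly bounded, so $\mathbb E|x-G(z)|^2\to0$. The law of $G(z)$ tends both to $\nu$ and to the image of $\gamma$ under $G$. Hence $G\in\mathcal G$.

**Step 5: removing $\kappa$.** Take a diagonal subsequence for $\kappa=1/2,1/3,\dots$. By Step 4, all the resulting limits $G$ agree almost everywhere. For bounded uniformly continuous $\Psi$, consider
$$\sigma^{-1}\,\mathbb E\big[\langle g(z)-x,\Psi(\mu)\rangle\,\xi_j\big].$$
We have $\mathbb E(\xi_j-\xi_j'')^2\le2\kappa$ and $R=O(\sigma^2)$. So replacing $\xi_j$ by $\xi_j''$ changes this quantity by at most $C\sqrt\kappa$, with $C$ independent of $\kappa$. Replacing $\Psi(\mu)$ by $\Psi(y)$ then changes it by $o(1)$. Now use (5) and (11), and let $\kappa\to0$ after $\sigma\to0$. The quantity tends to $\sqrt{\bar v_j}\int\langle\partial_jG,\Psi\rangle\,d\gamma$.

Since $\mu$ converges in law to $\gamma$ and is independent of $\xi$, we also have
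$$\mathbb E\Big|\sum_j\sqrt{v_j}\,\Psi_j(\mu)\xi_j\Big|^2\to\sum_j\bar v_j\int|\Psi_j|^2d\gamma.$$
Expanding the square on the left of (2) now gives (9). That square is nonnegative, and the $\Psi_j$ can approximate $\partial_jG$ in $L^2(\gamma)$. This proves the last assertion. $\Box$

## D Proof of Theorem 3

For $m\ge0$,
$$\min_{v>0}\,(\alpha mv+v-1-\log v)=\log(1+\alpha m),\tag{12}$$
and the unique minimizer is $v=1/(1+\alpha m)$.

**Upper bound.** Take $G\in\mathcal G$. Set $v_j=1/(1+\alpha m_j(G))$ and $\rho_j=\sqrt{1-\sigma^2v_j}$. Given $x$, let the encoder draw $W$ from $\gamma$ conditioned on $G(W)=x$, and put $\mu_j=\rho_jW_j$. Then $W\sim\gamma$ and $z\sim\gamma$. With $g=G$, the Hermite expansion gives
$$R=2\sum_k\Big(1-\prod_j\rho_j^{k_j}\Big)|\hat G_k|^2\le2\sum_j(1-\rho_j)\,m_j(G)=(1+o(1))\,\sigma^2\sum_jv_jm_j(G).$$
By (1), (12) and Lemma 1, $\limsup(\inf\mathcal L)\le\inf_{\mathcal G}\mathcal E_\alpha$.

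**Lower bound.** Along a near-optimal sequence, $\mathcal L$ is therefore bounded above. The third term of (1) is at least $-D/2$, and the others are nonnegative. Hence $R=O(\sigma^2)$, the $v_j$ stay in a compact subset of $(0,\infty)$, and
$$\mathrm{KL}(q\|\gamma)\le\frac C{\min(\beta,\lambda)}=\frac{C\sigma\ell}{\Lambda}=o(\sigma\ell).\tag{13}$$
Pass to a subsequence with $v_j\to\bar v_j$, and apply Proposition 1. Since $q\to\gamma$, we have $\liminf\mathbb E|z|^2\ge D$. Thus
$$\liminf\mathcal L\ge\frac12\sum_j\big(\alpha\bar v_jm_j(G)+\bar v_j-1-\log\bar v_j\big)\ge\mathcal E_\alpha(G)\ge\inf_{\mathcal G}\mathcal E_\alpha\ge\limsup\mathcal L.$$
Equality holds throughout. So $G$ is a minimizer, $\bar v_j=1/(1+\alpha m_j(G))$, $\mathbb E|z|^2\to D$, and $R/\sigma^2\to\sum_j\bar v_jm_j(G)$. The last limit turns (9) into (2). Every sequence $\sigma\to0$ has such a subsequence, so $\inf\mathcal L\to\min_{\mathcal G}\mathcal E_\alpha$. $\Box$

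## E Proof of Theorem 2

### E.1 Part (a)

The map $G^*(z)=f(H_1(z_1),\dots,H_d(z_d))$ belongs to $\mathcal G$. By Appendix D, a near-optimal family satisfies (13), and its $v_j$ stay in a compact subset of $(0,\infty)$.

Suppose $\mathbb E\operatorname{Var}(s_i\mid z)=o(\sigma^2)$ along a subsequence. Apply Proposition 1 to the data $s_i$ and the decoder $\mathbb E[s_i\mid z]$, viewing $\mu$ as a random encoder of $s_i$. We obtain a map with zero gradient that pushes $\gamma$ to the law of $s_i$. Such a map is constant, which is a contradiction. $\Box$

### E.2 Parts (b) and (c)

**Reduction.** For $k>0$, let
$$c_\lambda(k)=\tfrac12(k-1)+\tfrac\lambda2(k-1-\log k),\qquad c_*=\inf_kc_\lambda(k)\in[-\tfrac12,0].$$
Write $k_j=\mathbb Ez_j^2$. The Gaussian maximizes entropy at a given second moment, so $\mathrm{KL}(q_j\|\gamma_1)\ge\frac12(k_j-1-\log k_j)$. Therefore
$$\mathcal L-Dc_*\ge\frac{\alpha R}{2\sigma^2}+\frac12\sum_j\mathbb E(v_j-1-\log v_j)+\sum_j\big(c_\lambda(k_j)-c_*\big)+\beta\,\mathrm{TC}(z),$$
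and every term on the right is nonnegative.

It suffices to prove that $\inf\mathcal L-Dc_*\to0$, for then all these terms vanish along a near-optimal family. In particular $R=o(\sigma^2)$, which gives $\mathbb E\operatorname{Var}(s_i\mid z)=o(\sigma^2)$ because $f^{-1}$ extends from $f(S)$ to a Lipschitz map. Also $k_j\le1+o(1)$ and $-\mathbb E\log v_j\le1+o(1)$. Hence
$$I(x;z_j)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu_j,\sigma_j^2)\|\gamma_1\big)=\frac{k_j-1}2+\log\frac1\sigma-\frac12\mathbb E\log v_j\le\log\frac1\sigma+O(1).$$

**Rescaling.** Fix $k_0\in(0,1)$ and let $k=\max\{\lambda/(1+\lambda),k_0\}$. The infimum of $c_\lambda$ is approached at $\lambda/(1+\lambda)$, and $c_\lambda'\le1/2$ on $(0,1]$. So $c_\lambda(k)\le c_*+k_0/2$.

Take any model with output $z^\circ$ and nominal noise level $\sigma/\sqrt k$. Set $z=\sqrt k\,z^\circ$ and adjust the decoder. This preserves $R$, the TC and the ratios $v_j$. A direct computation gives
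$$\frac{\mathbb Ez_j^2-1}2+\lambda\,\mathrm{KL}(q_j\|\gamma_1)=c_\lambda(k)+\lambda\,\mathrm{KL}(q_j^\circ\|\gamma_1)+\frac{k-\lambda(1-k)}2\big(\mathbb E(z_j^\circ)^2-1\big),\tag{14}$$
where $0\le k-\lambda(1-k)\le1$.

**Part (b).** Choose $T\to\infty$ so slowly that $T\Lambda\to0$ and $\varepsilon:=T\sigma\ell\to0$. Eventually $\varepsilon\ge\sigma$, so $n(\sigma/\sqrt k,\varepsilon)\ge T\sqrt{k_0}\to\infty$.

For $z^\circ$, use code (i) of Appendix B.2 if $\lambda\le\beta$, and code (ii) otherwise. Then $R=o(\sigma^2)$, $v_j=1$, $\mathbb E(z_j^\circ)^2\le1+\varepsilon$, and
$$\beta\,\mathrm{TC}(z^\circ)+\lambda\,\mathrm{DW}(z^\circ)\le\min(\beta,\lambda)\,\varepsilon=T\Lambda\to0.$$
By (14), $\limsup(\inf\mathcal L-Dc_*)\le Dk_0/2$. Let $k_0\to0$.

**Part (c).** We build a model with $z^\circ\sim\gamma$ exactly. During the construction, we write $\sigma$ for its nominal noise level.

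Fix an integer $M$ and write $U_i=(K_i+W_i)/M$, with $K_i$ an integer and $W_i\in[0,1)$. As in the basic code, the first $d$ latents transmit $W_1,\dots,W_d$, and the latents beyond $d+1$ transmit fresh uniform variables. It remains to transmit the uniform label $K=(K_1,\dots,K_d)$ through latent $d+1$.

Partition $\mathbb R$ into $M^d$ intervals of equal $\gamma_1$-mass, one for each label. Let $a\sim\mathcal N(0,1-\sigma^2)$, and let $a'\sim\mathcal N(a,\sigma^2-\sigma^6)$ given $a$. Define a mean and a variance by
$$(\bar\mu,\bar\sigma^2)=\begin{cases}(a,\sigma^2)&\text{if $a$ is farther than $4\sigma\ell$ from every endpoint,}\\(a',\sigma^6)&\text{otherwise.}\end{cases}$$
In either case, a sample $z'$ from $\mathcal N(\bar\mu,\bar\sigma^2)$ has law $\mathcal N(a,\sigma^2)$ given $a$. So $z'\sim\gamma_1$, and the label of $z'$ is uniform.

Given $K$, the encoder draws $(\bar\mu,\bar\sigma^2)$ from its conditional law given that $z'$ has label $K$. Then $z^\circ_{d+1}\sim\gamma_1$. The coordinates of $z^\circ$ are independent, so $z^\circ\sim\gamma$.

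The decoder reads the label of $z^\circ_{d+1}$. It errs only if one of two conditionally independent samples leaves the interval containing $\bar\mu$. Since $a'$ has bounded density, this has probability at most $4\sigma^8+CM^d\sigma^3$. For fixed $M$, we get
$$R\le C\sigma^2/M^2+O(\sigma^3).$$
The small variance is used with probability $O(\sigma\ell)$. So it contributes $O(\sigma\ell\log(1/\sigma))=o(1)$ to the second term of (1).

After rescaling, (14) gives
$$\limsup(\inf\mathcal L-Dc_*)\le\frac{C\alpha}{k_0M^2}+\frac{Dk_0}2.$$
Let $M\to\infty$, and then $k_0\to0$. $\Box$

## F Proof of Theorem 4

Let $\mathcal I=\Phi'\circ\Phi^{-1}$. The Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell (1975) states that every measurable set $A$ has Gaussian perimeter $\operatorname{Per}_\gamma(A)\ge\mathcal I(\gamma(A))$. The next lemma is a case of the results of Ehrhard (1984) and Carlen and Kerce (2001). We include a short proof.

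**Lemma 4.** *If a real-valued $u\in H^1(\gamma)$ has distribution function $F_i$, then $\int|\nabla u|^2d\gamma\ge e_i$. Equality forces $u(z)=H_i(\langle a,z\rangle)$ for some unit vector $a$.*

*Proof.* Let $\chi=(\mathcal I\circ F_i)/F_i'$ on $S_i$. Then $H_i'=\chi\circ H_i$, so $e_i=\int\chi^2F_i'=\int\chi(u)^2d\gamma$. By the coarea formula and isoperimetry,
$$\int\chi(u)|\nabla u|\,d\gamma=\int_{S_i}\chi(t)\operatorname{Per}_\gamma\{u\le t\}\,dt\ge\int_{S_i}\chi(t)\,\mathcal I(F_i(t))\,dt=e_i.$$
Hence
$$0\le\int\big(|\nabla u|-\chi(u)\big)^2d\gamma\le\int|\nabla u|^2d\gamma-e_i.$$

In the case of equality, $|\nabla u|=\chi(u)$ almost everywhere. The variable $w=H_i^{-1}(u)$ is standard Gaussian. Its truncation to $[-T,T]$ is a Lipschitz function of $u$, with gradient of norm $\mathbf 1_{|w|<T}$. Letting $T\to\infty$ gives $w\in H^1(\gamma)$ and $\int|\nabla w|^2d\gamma=1=\operatorname{Var}w$. So the Hermite expansion of $w$ has only terms of degree one. $\Box$

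**Lemma 5.** *For every $\delta>0$ there is $\alpha_0\in(0,1/2]$ with the following property. Let $0<\alpha\le\alpha_0$, and let $u\in H^1(\gamma)$ be an $\mathbb R^d$-valued map with the law of $s$. Suppose that*
$$\sum_{j=1}^D\log\big(1+\alpha(1-\alpha^2)m_j(u)\big)\le\sum_{i=1}^d\log\big(1+\alpha(1+\alpha^2)e_i\big).\tag{15}$$
*Then, for some distinct indices $\pi(i)$ and signs $\varsigma_i$,*
$$\sum_i\int\big(z_{\pi(i)}-\varsigma_iH_i^{-1}(u_i)\big)^2d\gamma+2\sum_{j\notin\operatorname{im}\pi}m_j(u)<\delta.\tag{16}$$

*Proof.* Suppose there is a sequence of counterexamples with $\alpha\to0$. The right side of (15) is $O(\alpha)$, so the numbers $m_j=m_j(u)$ are bounded. Expanding (15) and dividing by $\alpha$ gives
$$\sum_jm_j-\sum_ie_i\le\frac\alpha2\Big(\sum_jm_j^2-\sum_ie_i^2\Big)+O(\alpha^2).$$
The left side is nonnegative by Lemma 4. Therefore
$$\sum_jm_j\to\sum_ie_i,\qquad\liminf\sum_jm_j^2\ge\sum_ie_i^2.\tag{17}$$

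Along a subsequence, $u\to u^*$ weakly in $H^1(\gamma)$ and strongly in $L^2(\gamma)$. The limit has the law of $s$. By Lemma 4, lower semicontinuity and (17), each $u_i^*$ has energy exactly $e_i$. The convergence is thus strong in $H^1(\gamma)$, and $u_i^*=H_i(\langle a_i,z\rangle)$. The unit vectors $a_i$ are orthogonal, because the $u_i^*$ are independent.

The matrix $\sum_ie_ia_ia_i^\top$ has diagonal entries $m_j(u^*)$ and squared Frobenius norm $\sum_ie_i^2$. By (17), it is diagonal. Its nonzero eigenvalues are simple, so $a_i=\varsigma_i\mathbf e_{\pi(i)}$ for distinct indices $\pi(i)$ and signs $\varsigma_i$.

The second sum in (16) now tends to zero. Also $H_i^{-1}(u_i)\to\varsigma_iz_{\pi(i)}$ in probability. All these variables are standard Gaussian, so the convergence holds in $L^2(\gamma)$. Thus (16) eventually holds, which is a contradiction. $\Box$

*Proof of Theorem 4.* Take $\alpha_0$ from Lemma 5 and fix $\alpha\le\alpha_0$. It suffices to show that every near-optimal sequence has a subsequence along which (3) and (4) eventually hold. Take the subsequence and the minimizer $G$ given by Theorem 3.

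Since $f^{-1}$ extends to a Lipschitz map, $u=f^{-1}\circ G$ belongs to $H^1(\gamma)$, and it has the law of $s$. The chain rule gives $\partial_jG=J_f(u)\,\partial_ju$. Hence
$$(1-\alpha^2)\,m_j(u)\le m_j(G)\le(1+\alpha^2)\,m_j(u).$$
The competitor $G^*$ of Appendix E.1 has $m_i(G^*)\le(1+\alpha^2)e_i$ for $i\le d$, and $m_j(G^*)=0$ for $j>d$. So $\mathcal E_\alpha(G)\le\mathcal E_\alpha(G^*)$ implies (15), and Lemma 5 gives (16).

By Theorem 3, $s-u(z)\to0$ in probability. Also $\mu-z\to0$ in $L^2$, and $q\to\gamma$ in total variation. So $(\mu,s)$ converges in law to $(Z,u(Z))$, where $Z\sim\gamma$. Since $\mathbb E|\mu|^2\to D$, the variables $|\mu|^2$ are uniformly integrable. The variables $H_i^{-1}(s_i)$ have a fixed Gaussian law, and $H_i^{-1}$ is continuous in the interior of $S_i$. The left side of (3) therefore converges to the first sum in (16). This proves (3).

For (4), apply (2) with $\Psi_j=0$ for $j\notin\operatorname{im}\pi$, and with $\Psi_j$ arbitrarily close to $\partial_jG$ in $L^2(\gamma)$ for the other $j$. The predictor $x+\sum_j\Psi_j(\mu)(z_j-\mu_j)$ is a function of the variables conditioned on in (4), and conditional expectation is the best such predictor. Since $\bar v_j\le1$, the upper limit of $\sigma^{-2}$ times the left side of (4) is at most
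$$\sum_{j\notin\operatorname{im}\pi}m_j(G)\le2\sum_{j\notin\operatorname{im}\pi}m_j(u)<\delta.\qquad\Box$$
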